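\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\Sum}[1]{\mathsf S\!\left[#1\right]}
\newcommand{\algname}[1]{\textsf{#1}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\bf Variance Reduced ProxSkip Without Strong Convexity:\\ Optimal Communication for General Gradient Estimators}
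\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \algname{ProxSkip-VR} method of \citet{VR} minimizes $f+r$ with a general stochastic estimator of $\nabla f$ and only occasional calls to the prox of $r$. In federated learning, these calls are the communication rounds. The known accelerated linear rates for \algname{ProxSkip} and \algname{ProxSkip-VR} require $f$, and hence every client's loss, to be strongly convex. We show that convexity of $f$ and {\em quadratic growth of the sum} $f+r$ suffice. Under this weaker condition, the unmodified method retains its rate up to absolute constants. If each prox step is damped by one half, the number of prox calls falls to the optimal $\cO(\sqrt{L/\mu}\log\frac1\varepsilon)$ for {\em every} admissible estimator, and the number of gradient estimates is optimal for this class of estimators as well. Here $\mu$ is the growth constant, and $L$ measures smoothness only in the directions spanned by the subgradients of $r$. These bounds hold for the last iterate and need no momentum. An example shows that the damping cannot be omitted. With no growth condition at all, $\cO(\sqrt{L/\varepsilon})$ prox calls give an objective gap of $\varepsilon$.
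\end{abstract}

\tableofcontents

\section{Introduction}

In federated learning, many clients fit a common model while keeping their data to themselves. Since communication is expensive, the clients take several gradient steps between synchronizations \citep{FedAvg}. This is called {\em local training} (LT). \citet{ProxSkip} proved that LT can reduce the number of rounds from the condition number to its square root, on arbitrarily heterogeneous data. Their condition number, however, is that of the worst client. It is infinite as soon as one client fits an unregularized linear model with fewer data points than features, even if the pooled problem is perfectly conditioned. We show that the conditioning of the pooled problem is what matters for the curvature parameter, and that noise in the local gradients need not cost any extra communication.

\subsection{Formalism}

We consider the composite problem
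\begin{equation}\label{eq:P}
\min_{x\in\R^d}F(x)\eqdef f(x)+r(x),
\end{equation}
where estimates of $\nabla f$ are cheap and $\prox_{r}(x)\eqdef\arg\min_u\{r(u)+\frac12\|u-x\|^2\}$ is expensive. The federated problem of minimizing $\phi\eqdef\frac1M\sum_{i=1}^M\phi_i$ over $\R^{d'}$ is the case $d=Md'$ and
\begin{equation}\label{eq:consensus}
f(x)=\frac1M\sum_{i=1}^M\phi_i(x^i),\qquad
r(x)=\begin{cases}0&\text{if }x^1=\dots=x^M,\\+\infty&\text{otherwise.}\end{cases}
\end{equation}
A gradient step on $f$ is then local, and a prox call is one round of averaging. We write $\#comms$ for the expected number of prox calls and $\#iters$ for the expected number of gradient estimates.

\subsection{Prox skipping with stochastic gradients}

\citet{VR} analyze \algname{ProxSkip} with any estimator from a broad class (Assumption~\ref{ass:est} below). The estimator enters through three numbers: an effective smoothness constant $\cA$, a residual noise level $\cC$, and the rate $\beta$ at which its control variates improve. Their main theorem states that if $f$ is $\mu$-strongly convex, the stepsize satisfies $\gamma\le\min\{1/\mu,1/\cA\}$, and the prox is called with probability $p$, then a Lyapunov function obeys
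\begin{equation}\label{eq:old}
\E\Psi_T\le(1-\rho)^T\Psi_0+\frac{\gamma^2\cC}{\rho},\qquad \rho=\min\{\gamma\mu,\;p^2,\;1-\beta\}.
\end{equation}
This result has two limitations.
\begin{itemize}
\item[(a)] {\bf Curvature.} In \eqref{eq:consensus}, $f$ is strongly convex only if each $\phi_i$ is. Strong convexity of $\phi$ is not enough.
\item[(b)] {\bf Communication.} The term $p^2$ leads to at least $\sqrt{\cA/\mu}$ prox calls per constant factor of accuracy. With small minibatches or strong compression, $\cA$ is far larger than the smoothness constant $L$ of $f$.
\end{itemize}
We remove both limitations together.

\section{The Accelerated Generation of Local Training Methods}

\citet{VR} call the LT methods with accelerated communication the fifth generation. We review the results closest to ours; see also Table~\ref{tab:comparison}.

\begin{table}[t]
\centering\footnotesize
\caption{Prox complexity of \algname{ProxSkip}-type methods for squared distance $\varepsilon$, omitting constants and logarithms. In the first four rows $\mu$ is the strong convexity constant of $f$. In the last two it is the growth constant of $f+r$, which is never smaller. The table assumes $\mu\le L\le\cA$.}
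\label{tab:comparison}
\begin{tabular}{llll}
\toprule
\bf Reference&\bf Curvature&\bf Estimator&$\#comms$\\
\midrule
\citet{ProxSkip}&$f$ strongly convex&exact gradient&$\sqrt{L/\mu}$\\
\citet{VR}&$f$ strongly convex&Assumption~\ref{ass:est}&$\sqrt{\frac{\cA}{\mu}+\frac1{1-\beta}+\frac{\cC}{\mu^2\varepsilon}}$\\
\citet{HuHuang}&$f$ strongly convex&\algname{SGD} (see Section~\ref{sec:sc})&$\sqrt{L/\mu}$\\
\citet{Guo}&$f$ strongly convex&bounded variance&$L/\mu$ plus noise terms\\
\midrule
Theorem~\ref{thm:main}, undamped&$f+r$ has quadratic growth&Assumption~\ref{ass:est}&$\sqrt{\frac{\cA}{\mu}+\frac1{1-\beta}+\frac{\cC}{\mu^2\varepsilon}}$\\
Theorem~\ref{thm:main}, damped&$f+r$ has quadratic growth&Assumption~\ref{ass:est}&$\sqrt{L/\mu}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Strongly convex clients}\label{sec:sc}

The accelerated rate has been combined with faster local solvers \citep{Sadiev}, client-dependent workloads \citep{GradSkip}, client-dependent stepsizes \citep{Scafflix}, and partial participation and compression \citep{TAMUNA,BiCoLoR}. \citet{RandProx} placed \algname{ProxSkip} in a primal-dual family called \algname{RandProx}. The linear rates in these works all require strong convexity of a term that is processed in every iteration.

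The closest result is that of \citet{HuHuang}. For strongly convex $f$, they sharpen the term $p^2$ and obtain $\cO(\sqrt{L/\mu}\log\frac1\varepsilon)$ prox calls with stochastic gradients. They also note that their Lyapunov function carries over to other variants of \algname{ProxSkip}. We therefore regard the removal of limitation (b) {\em for strongly convex $f$} as theirs. Theorem~\ref{thm:undamped} shows that the corresponding statement for the undamped method is false under quadratic growth.

\subsection{Convex clients}

For merely convex problems, \citet{RandProx} prove an $\cO(1/T)$ bound on the Bregman divergence of $f$. \citet{Guo} treat convex and nonconvex stochastic problems and obtain a linear speedup in the number of clients. Their stepsize is $\cO(p/L)$, and their convex bound requires order $1/\varepsilon$ rounds. \citet{BiCoLoR} obtain an accelerated sublinear rate with exact gradients by letting the communication probability decrease. We use a decreasing probability in Theorem~\ref{thm:convex} too.

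\subsection{Momentum methods}

Another way to save prox calls is to give up local steps and combine large minibatches with momentum. With restarts, this works under quadratic growth \citep{WS,SGE}. In particular, for constrained problems and estimators without control variates ($B=0$ below), \citet{SGE} attain complexities of the same form as our Corollary~\ref{cor:opt}, with $L$ the full smoothness constant. Our result also covers control variates and general regularizers, and our $L$ can be arbitrarily smaller than the full constant. One can alternatively create strong convexity with an outer proximal point loop \citep{Catalyst}. This changes the method, and it moves the minimizer to which the assumption on the estimator refers. Finally, for finite sums, accelerated methods need fewer gradients than ours \citep{ADFS,LiLinFang}. They use more structure than Assumption~\ref{ass:est} provides, as Theorem~\ref{thm:lower} shows they must.

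\section{Damped ProxSkip-VR: Acceleration Under Quadratic Growth}

\begin{algorithm}[t]
\caption{\algname{ProxSkip-VR} with damping $\eta$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Parameters:} stepsize $\gamma>0$, probability $p\in(0,1]$, damping $\eta\in\{\frac12,1\}$, initial point $x_0$, shift $h_0$, estimator state $y_0$
\FOR{$t=0,1,2,\dots$}
\STATE Form the estimate $g_t=g(x_t,y_t,\xi_t)$ and the next state $y_{t+1}$
\STATE $\hat x_{t+1}=x_t-\gamma(g_t-h_t)$
\STATE Draw $\theta_t\sim\mathrm{Bernoulli}(p)$, independently of everything so far
\IF{$\theta_t=1$}
\STATE $z_t=\prox_{\frac{\gamma}{\eta p}r}\bigl(\hat x_{t+1}-\frac{\gamma}{\eta p}h_t\bigr)$
\STATE $x_{t+1}=(1-\eta)\hat x_{t+1}+\eta z_t$ \hfill $\diamond$ Move a fraction $\eta$ of the way to $z_t$
\ELSE
\STATE $x_{t+1}=\hat x_{t+1}$
\ENDIF
\STATE $h_{t+1}=h_t+\frac p\gamma(x_{t+1}-\hat x_{t+1})$
\ENDFOR
\end{algorithmic}
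\end{algorithm}

We study Algorithm~\ref{alg:main}. For $\eta=1$ it is exactly \algname{ProxSkip-VR}. For $\eta=\frac12$ and problem \eqref{eq:consensus}, each client moves halfway to the average when it communicates. The damped update itself is not new. With exact gradients it is \algname{RandProx} with dual stepsize $\eta p/\gamma$, for which the existing analysis favors $\eta=1$ \citep[Remark~1]{RandProx}.

\subsection{Assumptions on the objective}

Let $D_f(x,y)\eqdef f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Any inner product on $\R^d$ may be used, with gradients and proxes defined accordingly.

\begin{assumption}[Convexity]\label{ass:convex}
The function $f$ is convex and differentiable, $r$ is proper, closed and convex, and $X_\star\eqdef\arg\min F$ is nonempty.
\end{assumption}

Fix $x_\star\in X_\star$, and let $F_\star\eqdef F(x_\star)$ and $h_\star\eqdef\nabla f(x_\star)$.

\begin{assumption}[Smoothness along $\partial r$]\label{ass:smooth}
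There are $L>0$ and a linear subspace $\cN$, containing $h_0$ and all subgradients of $r$, whose orthogonal projector $P$ satisfies
$$\|P(\nabla f(x)-h_\star)\|^2\le2LD_f(x,x_\star)\qquad\text{for all }x\in\R^d.$$
\end{assumption}

A convex $L$-smooth $f$ satisfies this with $\cN=\R^d$. More generally, it is enough that $2D_f(x+u,x)\le L\|u\|^2$ for all $x$ and all $u\in\cN$ (Appendix~\ref{app:facts}). For example, if the clients share only some of their parameters, then only smoothness in the shared parameters enters $L$.

\begin{assumption}[Quadratic growth]\label{ass:growth}
There is $\mu>0$ such that $F(x)-F_\star\ge\frac\mu2\dist^2(x,X_\star)$ for all $x$.
\end{assumption}

This is a standard relaxation of strong convexity \citep{Necoara}. It holds if either $f$ or $r$ is $\mu$-strongly convex. For \eqref{eq:consensus} it is a condition on the average $\phi$ alone. It holds for every federated least squares problem, whatever the ranks of the data matrices.

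\subsection{Assumption on the gradient estimator}

We keep the estimator class of \citet{VR}, which is due to \citet{Gorbunov}. Let $\cF_t$ denote the history before $g_t$ is drawn.

\begin{assumption}\label{ass:est}
There are constants $A,B,C,\tilde A,\tilde C\ge0$ and $\tilde B\in[0,1)$, and quantities $\sigma_t=\sigma(y_t)\ge0$, such that along any run $\E[g_t\mid\cF_t]=\nabla f(x_t)$ and
\begin{align*}
\E\left[\|g_t-h_\star\|^2\mid\cF_t\right]&\le2AD_f(x_t,x_\star)+B\sigma_t+C,\\
\E\left[\sigma_{t+1}\mid\cF_t\right]&\le2\tilde AD_f(x_t,x_\star)+\tilde B\sigma_t+\tilde C.
\end{align*}
\end{assumption}

When $B>0$, we fix $W>B/(1-\tilde B)$ and put $\beta\eqdef\tilde B+B/W<1$. When $B=0$, we put $W=\beta=0$. In both cases,
$$\cA\eqdef A+W\tilde A,\qquad\cC\eqdef C+W\tilde C.$$

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:convex}--\ref{ass:est} hold, let $2\gamma\cA\le1$, and let $p\in(0,1]$. Define
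\begin{equation}\label{eq:T0}
\Lambda\eqdef\begin{cases}\dfrac1{p^2}+\dfrac{\gamma L}{p^2}&\text{if }\eta=1,\\[2ex]\dfrac1p+\dfrac{\gamma L}{p^2}&\text{if }\eta=\frac12,\end{cases}
\qquad\quad
T_0\eqdef\left\lceil\frac{36}{\gamma\mu}+604\Lambda+\frac2{1-\beta}\right\rceil.
\end{equation}
Then for every $T\ge0$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\E\Psi_T\le2^{-\lfloor T/T_0\rfloor}\Psi_0+2T_0\gamma^2\cC,
\end{equation}
where
$$\Psi_t\eqdef\dist^2(x_t,X_\star)+\frac{\gamma^2}{\eta p^2}\|h_t-h_\star\|^2+\gamma^2W\sigma_t.$$
\end{theorem}

For $\eta=1$ and $\gamma\le1/L$ we have $T_0=\cO(1/\rho)$, with $\rho$ as in \eqref{eq:old}. So \eqref{eq:old} holds for the same method, up to absolute constants, without strong convexity. To our knowledge this is new even for \algname{ProxSkip} with exact gradients. For $\eta=\frac12$, the term $p^2$ in $\rho$ improves to $\min\{p,p^2/(\gamma L)\}$. A small stepsize can then be matched by a proportionally small $p$, which gives the following complexities.

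\begin{corollary}\label{cor:opt}
Let Assumptions~\ref{ass:convex}--\ref{ass:est} hold and let $\eta=\frac12$. Put
$$\kappa\eqdef\max\left\{1,\frac L\mu\right\},\qquad K_0\eqdef\max\left\{\frac{2\cA}\mu,\frac1{1-\beta},\sqrt\kappa\right\},$$
and let $\varepsilon_0\ge\dist^2(x_0,X_\star)+\frac{2\|h_0-h_\star\|^2}{\mu^2\kappa}+\frac{W\sigma_0}{\mu^2K_0^2}$. In phase $j=1,2,\dots$, continue Algorithm~\ref{alg:main} for $\lceil2500K_j\rceil$ iterations with
$$\gamma=\frac1{\mu K_j},\qquad p=\frac{\sqrt\kappa}{K_j},\qquad\text{where}\quad K_j\eqdef\max\left\{K_0,\frac{5000\cdot2^j\,\cC}{\mu^2\varepsilon_0}\right\}.$$
For $0<\varepsilon\le\varepsilon_0/2$, the last iterate of phase $\lceil\log_2(\varepsilon_0/\varepsilon)\rceil$ satisfies $\E\dist^2(x,X_\star)\le\varepsilon$, and
$$\#comms=\cO\left(\sqrt\kappa\log\frac{\varepsilon_0}\varepsilon\right),\qquad
\#iters=\cO\left(\left(\frac\cA\mu+\frac1{1-\beta}+\sqrt\kappa\right)\log\frac{\varepsilon_0}\varepsilon+\frac{\cC}{\mu^2\varepsilon}\right).$$
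\end{corollary}

For variance reduced estimators $\cC=0$, so $\gamma$ and $p$ stay constant throughout. We have not optimized the numerical constants, which are much larger than those in \eqref{eq:old}.

\paragraph{Idea of the proof.}
The usual Lyapunov argument controls $f$ at the points $x_t$ and $r$ at the points $z_t$. Quadratic growth can be used only if both are controlled at the {\em same} point, and passing from $x_t$ to $z_t$ by smoothness loses the acceleration. We pass between their moving averages instead. These are much closer to each other, because the differences telescope into increments of $h_t$. This produces an auxiliary sequence of anchors with small objective gap. We then apply the Lyapunov inequality a second time, centered at the anchor, to show that the iterates stay near it.

The telescoping is familiar from ergodic analyses of primal-dual methods. Comparison with an average of past iterates appears in the last-iterate analysis of \citet{ZG} and, in control theory, in \citet{ZF}. Our final step, from summability to geometric decay, is the argument of \citet{Datko}.

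\subsection{The case of no growth}

The same lemmas give an accelerated bound on the objective gap without Assumption~\ref{ass:growth}.

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{ass:convex}, \ref{ass:smooth} and \ref{ass:est} hold. Let $\eta=\frac12$, $2\gamma\cA\le1$, $\gamma L\le1$ and $N=2^J$ for an integer $J\ge0$. Run Algorithm~\ref{alg:main} in consecutive stages $j=0,\dots,J$, with $p=\gamma L2^{-j}$ in stage $j$.
\begin{itemize}
\item For $j<J$, the length of stage $j$ is drawn independently and uniformly from $\{0,\dots,\ell_j-1\}$, where $\ell_j\eqdef\lceil600\cdot3^{j-J}N^2/(\gamma L)\rceil$.
\item Stage $J$ stops after $N$ prox calls and returns the mean $\bar z$ of their outputs.
\end{itemize}
Then $\#comms=\cO(N)$, $\#iters=\cO(N^2/(\gamma L))$, and
$$\E F(\bar z)-F_\star=\cO\left(\frac{LU}{N^2}+\gamma\cC\right),\qquad U\eqdef\dist^2(x_0,X_\star)+\frac{2\|h_0-h_\star\|^2+W\sigma_0}{L^2}.$$
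In particular, for $\varepsilon\le LU$, an expected gap of $\varepsilon$ is reached with
$$\#comms=\cO\left(\sqrt{\frac{LU}\varepsilon}\right),\qquad\#iters=\cO\left(\frac{(\cA+L)U}\varepsilon+\frac{\cC U}{\varepsilon^2}\right).$$
\end{theorem}

\subsection{Lower bounds}

The difference between the two values of $\Lambda$ in \eqref{eq:T0} is not an artifact of the proof. Our example builds on the observation of \citet{HuHuang} that the original Lyapunov analysis gives no decay when $\gamma$ and $p$ tend to zero together.

\begin{theorem}[Damping is needed]\label{thm:undamped}
Let $A\ge2\mu>0$. There is an instance on $\R^2$ satisfying Assumptions~\ref{ass:convex}--\ref{ass:est} with $L=\mu$, $\cA=A$ and $B=\cC=0$, on which Algorithm~\ref{alg:main} with $\eta=1$ satisfies, for all $\gamma>0$ and $p\in(0,1]$,
$$\limsup_{t\to\infty}\left(\E\dist^2(x_t,X_\star)\right)^{1/t}\ge1-\min\left\{p^2,\frac\mu A\right\}.$$
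\end{theorem}

Since $\min\{p^2,\mu/A\}\le p\sqrt{\mu/A}$, any linear rate for the undamped iterates $x_t$ on this instance costs $\Omega(\sqrt{A/\mu})$ prox calls per halving of the error. The damped method needs $\cO(1)$.

Next, the terms of Corollary~\ref{cor:opt} that depend on the estimator cannot be improved by any method.

\begin{theorem}[Gradient estimates]\label{thm:lower}
Let $f(x)=\frac\mu2(x-x_\star)^2$ on $\R$ and $r=0$. In each case below, there are an estimator satisfying Assumption~\ref{ass:est} and a distribution of $x_\star$ with $\E x_\star^2=1$ such that the stated bound holds for the output $x$ of every method that learns about $x_\star$ only through $T$ gradient estimates.
\begin{itemize}
\item[(i)] For $A\ge\mu$ and $B=C=0$: $\;\E(x-x_\star)^2\ge(1-\mu/A)^T$.
\item[(ii)] For $A=\mu$, $B=1$, $\tilde A=\tilde C=0$, $\sigma_0=\mu^2$, $\tilde B\in(0,1)$, $C\ge0$ and $T\ge1$:
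$$\E(x-x_\star)^2\ge\max\left\{(1-\tilde B)\tilde B^T,\frac C{C+\mu^2T}\right\}.$$
\end{itemize}
\end{theorem}

The choice $W=2B/(1-\tilde B)$ gives $1-\beta=(1-\tilde B)/2$. Hence, for $A\ge2\mu$, $\tilde B\ge\frac12$ and small $\varepsilon$, each of the terms $\frac\cA\mu\log\frac1\varepsilon$, $\frac1{1-\beta}\log\frac1\varepsilon$ and $\frac\cC{\mu^2\varepsilon}$ is necessary. The remaining term $\sqrt\kappa\log\frac1\varepsilon$ matches the classical lower bound for gradient calls \citep{Nesterov}. It also matches the lower bound of \citet{AS} for communication rounds, which holds in high dimension for span-type methods with unlimited local work.

\section{Application: Hubs, Client Sampling and Compression}

We return to the architecture of \citet{VR}, in which the server talks to $M$ hubs and each hub serves $m$ clients. Thus $\phi_i=\frac1m\sum_{j=1}^m\phi_{ij}$ in \eqref{eq:consensus}. Their \algname{HUB} estimator is
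\begin{equation}\label{eq:hub}
g_t^i=\frac1\tau\sum_{j\in\mathcal S_t^i}\mathcal Q_t^{ij}\left(\nabla\phi_{ij}(x_t^i)-\nabla\phi_{ij}(y_t^i)\right)+\nabla\phi_i(y_t^i).
\end{equation}
Here $\mathcal S_t^i$ is a uniformly random set of $\tau$ clients. The compressors are independent and satisfy $\E\mathcal Q(u)=u$ and $\E|\mathcal Q(u)-u|^2\le\omega|u|^2$, where $|\cdot|$ is the Euclidean norm on $\R^{d'}$. The state $y_{t+1}$ equals $x_t$ with probability $q\in(0,1]$, and $y_t$ otherwise.

\subsection{Complexity of the damped method}

Let each $\phi_{ij}$ be convex and $\hat L_i$-smooth, and let $\phi_i$ be $L_i$-smooth, with $0<L_i\le\hat L_i$. Put
$$\bar L\eqdef\frac1M\sum_{i=1}^ML_i,\qquad\hat L\eqdef\frac1M\sum_{i=1}^M\hat L_i,\qquad w_i\eqdef\frac12\left(\frac{L_i}{\bar L}+\frac{\hat L_i}{\hat L}\right).$$
We run Algorithm~\ref{alg:main} in the norm $\|x\|^2=\frac1M\sum_iw_i|x^i|^2$, with $g_t=(g_t^i/w_i)_{i=1}^M$. Hub $i$ then uses the stepsize $\gamma/w_i$, and the server computes weighted means $\bar x=\frac1M\sum_iw_ix^i$. Individual stepsizes of this kind were used by \citet{Scafflix}.

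\begin{theorem}\label{thm:hub}
Suppose that $\phi$ has a minimizer and has quadratic growth with constant $\mu\le\bar L$. With $\eta=\frac12$ and the constant parameters of Corollary~\ref{cor:opt}, we have $\E\dist^2(\bar x_T,\arg\min\phi)\le\varepsilon$ after
$$\#comms=\cO\left(\sqrt{\frac{\bar L}\mu}\log\frac{\varepsilon_0}\varepsilon\right),\qquad
\#iters=\cO\left(\left(\frac{\bar L}\mu+\frac{(1+\omega)\hat L}{\tau\mu}+\frac1q\right)\log\frac{\varepsilon_0}\varepsilon\right).$$
\end{theorem}

The bound of \citet{VR} for the same estimator is $\cO\bigl(\sqrt{(1+\omega/\tau)L_{\max}/\mu_{\min}}\log\frac1\varepsilon\bigr)$ rounds. There $L_{\max}=\max_i\hat L_i$, and $\mu_{\min}$ is the smallest strong convexity constant of a hub. Our bound does not involve $\omega$ or $\tau$, depends on the average smoothness, and remains finite when $\mu_{\min}=0$.

\subsection{Total cost}

Let a round cost $1$ and a single gradient $\nabla\phi_{ij}$ cost $\delta$. The bounds of \citet{VR} favor variance reduction over plain \algname{ProxSkip} only when $\delta$ exceeds a threshold. With $\omega=0$, $\tau=1$ and $q=1/m$, Theorem~\ref{thm:hub} gives the total cost
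$$\cO\left(\left(\sqrt{\bar L/\mu}+\delta\bigl(m+\hat L/\mu\bigr)\right)\log\frac{\varepsilon_0}\varepsilon\right).$$
The corresponding factor for \algname{ProxSkip} is $\sqrt{\kappa'}+\delta m\kappa'$, where $\kappa'=\max_iL_i/\mu_{\min}\ge\bar L/\mu$. By convexity of the $\phi_{ij}$, we may take $\hat L_i\le mL_i$. So, up to absolute constants, our bound is at least as good for every $\delta\ge0$. This comparison concerns worst-case bounds; we report no experiments.

\clearpage
\appendix
\part*{Appendix}

\section{Basic Facts}\label{app:facts}

\subsection{Splitting the objective gap}

Define
$$D(x)\eqdef D_f(x,x_\star),\qquad R(x)\eqdef r(x)-r(x_\star)+\langle h_\star,x-x_\star\rangle.$$
Both functions are convex. Both are nonnegative, the second because $-h_\star\in\partial r(x_\star)$. Since $F-F_\star=D+R$, both vanish on $X_\star$. Moreover, $\nabla D=\nabla f-h_\star$ and $\partial R=\partial r+h_\star$. In particular, $h_\star$ and all subgradients of $R$ lie in $\cN$.

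\subsection{Smoothness along a subspace}

If $2D_f(x+u,x)\le L\|u\|^2$ for $u\in\cN$, then
$$0\le D\left(x-\tfrac1LP\nabla D(x)\right)\le D(x)-\tfrac1{2L}\|P\nabla D(x)\|^2,$$
which is the inequality in Assumption~\ref{ass:smooth}.

Under Assumption~\ref{ass:smooth}, for every $c>0$ the derivative of $\sqrt{D+c}$ along a unit vector of $\cN$ is at most $\sqrt{L/2}$ in absolute value. Integrating along a segment, letting $c\to0$ and squaring gives
\begin{equation}\label{eq:transfer}
D(a)\le2D(b)+L\|a-b\|^2\qquad\text{whenever }a-b\in\cN.
\end{equation}

\subsection{Moreau envelope}

For a proper closed convex $\psi$, the function $H(s)=\min_u\{\psi(u)+\frac14\|u-s\|^2\}$ is differentiable. Its gradient is $\nabla H(s)=\frac12(s-\prox_{2\psi}(s))$, which is $\frac12$-Lipschitz. Hence
\begin{equation}\label{eq:moreau}
H(s')\le H(s)+\langle\nabla H(s),s'-s\rangle+\tfrac14\|s'-s\|^2.
\end{equation}

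\section{Analysis of Algorithm~\ref{alg:main}}

Throughout this section, Assumptions~\ref{ass:convex}, \ref{ass:smooth} and \ref{ass:est} hold and $2\gamma\cA\le1$. Quadratic growth is not used before Appendix~\ref{app:main}. The initial state may be random with $\E\Psi_0<\infty$, so every statement can be applied from any fixed iteration onward.

Define $z_t$ by line 7 of the algorithm for {\em every} $t$, whether or not it is computed. Put
$$e_t\eqdef g_t-h_\star,\qquad d_t\eqdef z_t-\hat x_{t+1},\qquad v_t\eqdef\frac\gamma p(h_t-h_\star),\qquad\tilde v_t\eqdef v_t+\eta d_t.$$
Let $\cG_t\supseteq\cF_t$ be the history just before $\theta_t$ is drawn. All these vectors, and $\sigma_{t+1}$, are $\cG_t$-measurable. The method reads
\begin{equation}\label{eq:steps}
\hat x_{t+1}=x_t-\gamma e_t+pv_t,\qquad x_{t+1}=\hat x_{t+1}+\theta_t\eta d_t,\qquad v_{t+1}=v_t+\theta_t\eta d_t.
\end{equation}
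The optimality condition for $z_t$ is $-h_t-\frac{\eta p}\gamma d_t\in\partial r(z_t)$, or equivalently
\begin{equation}\label{eq:subgrad}
-\frac p\gamma\tilde v_t\in\partial R(z_t).
\end{equation}
Thus $\tilde v_t\in\cN$. Since $v_0\in\cN$ and $v_{t+1}\in\{v_t,\tilde v_t\}$, also $v_t\in\cN$ for all $t$. Finally, Assumption~\ref{ass:est} and $2\gamma\cA\le1$ give
\begin{equation}\label{eq:est}
\gamma^2\E\left[\|e_t\|^2+W\sigma_{t+1}\mid\cF_t\right]\le\gamma D(x_t)+\beta\gamma^2W\sigma_t+\gamma^2\cC.
\end{equation}

\subsection{One-step lemma}

The first lemma is the Lyapunov inequality of \citet{ProxSkip} and \citet{VR}, extended to damping and to an arbitrary center $u$. Define
\begin{align*}
\Phi_t(u)&\eqdef\|x_t-u\|^2+\tfrac1\eta\|v_t\|^2+\gamma^2W\sigma_t,\\
\cE_t&\eqdef\gamma D(x_t)+2\gamma R(z_t)+p^2\|v_t\|^2+p\eta(1-\eta)\|d_t\|^2+(1-\beta)\gamma^2W\sigma_t.
\end{align*}
Every term of $\cE_t$ is nonnegative, and $\Psi_t=\min_{u\in X_\star}\Phi_t(u)$.

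\begin{lemma}\label{lem:step}
For every $\cF_t$-measurable $u$ with $r(u)<\infty$,
$$\E\left[\Phi_{t+1}(u)+\cE_t\mid\cF_t\right]\le\Phi_t(u)+2\gamma(F(u)-F_\star)+\gamma^2\cC.$$
\end{lemma}

\begin{proof}
{\bf STEP 1 (The coin).} Let $V\eqdef\E[\|x_{t+1}-u\|^2+\frac1\eta\|v_{t+1}\|^2\mid\cG_t]$. By \eqref{eq:steps},
\begin{align*}
V&=\|\hat x_{t+1}-u\|^2+\tfrac1\eta\|v_t\|^2+2p\eta\langle\hat x_{t+1}-u,d_t\rangle+2p\langle v_t,d_t\rangle+p\eta(1+\eta)\|d_t\|^2.
\end{align*}
We also have the identities
\begin{align*}
\|\hat x_{t+1}-u\|^2&=\|x_t-\gamma e_t-u\|^2+2p\langle\hat x_{t+1}-u,v_t\rangle-p^2\|v_t\|^2,\\
\langle z_t-u,\tilde v_t\rangle&=\langle\hat x_{t+1}-u,v_t+\eta d_t\rangle+\langle v_t,d_t\rangle+\eta\|d_t\|^2.
\end{align*}
Substituting them yields
\begin{equation}\label{eq:V}
V=\|x_t-\gamma e_t-u\|^2+\left(\tfrac1\eta-p^2\right)\|v_t\|^2+2p\langle z_t-u,\tilde v_t\rangle-p\eta(1-\eta)\|d_t\|^2.
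\end{equation}

{\bf STEP 2 (Convexity).} By \eqref{eq:subgrad}, $2p\langle z_t-u,\tilde v_t\rangle\le2\gamma(R(u)-R(z_t))$. Since $\E[e_t\mid\cF_t]=\nabla D(x_t)$ and $D$ is convex,
$$\E\left[\|x_t-\gamma e_t-u\|^2\mid\cF_t\right]\le\|x_t-u\|^2+2\gamma(D(u)-D(x_t))+\gamma^2\E\left[\|e_t\|^2\mid\cF_t\right].$$
Insert both bounds in \eqref{eq:V}, add $\gamma^2W\E[\sigma_{t+1}\mid\cF_t]$, and use \eqref{eq:est} and $D+R=F-F_\star$.
\end{proof}

From now on, fix $T\ge1$ and write
$$\Delta\eqdef\E\Psi_0+(T+1)\gamma^2\cC,\qquad\Sum{Y_t}\eqdef\sum_{t=0}^{T-1}\E Y_t.$$
Taking for $u$ the projection of $x_t$ onto $X_\star$ in Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:monotone}
\E\Psi_{t+1}+\E\cE_t\le\E\Psi_t+\gamma^2\cC.
\end{equation}
Summing \eqref{eq:monotone}, and then summing \eqref{eq:est}, we obtain
\begin{equation}\label{eq:budget}
\max_{t\le T}\E\Psi_t\le\Delta,\qquad\sum_{t=0}^T\E\cE_t\le\Delta,\qquad\sum_{t=0}^T\gamma^2\E\|e_t\|^2\le2\Delta.
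\end{equation}

\subsection{Lemma for the shifts}

\begin{lemma}\label{lem:shift}
We have $\Sum{\|v_t\|^2}\le16\Lambda\Delta$, $\;\Sum{\|\tilde v_t\|^2}\le16\Lambda\Delta$ and $\Sum{\|\eta d_t\|^2}\le6\Lambda\Delta$.
\end{lemma}

\begin{proof}
Summing $\E\|v_{t+1}\|^2=(1-p)\E\|v_t\|^2+p\E\|\tilde v_t\|^2$ gives
\begin{equation}\label{eq:vv}
\Sum{\|\tilde v_t\|^2}-\Sum{\|v_t\|^2}=\tfrac1p\left(\E\|v_T\|^2-\E\|v_0\|^2\right).
\end{equation}
If $\eta=1$, then \eqref{eq:budget} gives $\Sum{\|v_t\|^2}\le\Delta/p^2$, and \eqref{eq:vv} gives $\Sum{\|\tilde v_t\|^2}\le2\Delta/p^2$. Since $d_t=\tilde v_t-v_t$, we get $\Sum{\|d_t\|^2}\le6\Delta/p^2$. This settles the undamped case.

Now let $\eta=\frac12$. Then $\cE_t$ contains the term $\frac p4\|d_t\|^2$, so $\Sum{\|\eta d_t\|^2}\le\Delta/p\le\Lambda\Delta$. The other two bounds need a second potential.

{\bf STEP 1 (The potential).} Let
$$H(s)\eqdef\min_u\left\{\tfrac\gamma pR(u)+\tfrac14\|u-s\|^2\right\}\ge0,\qquad s_t\eqdef\hat x_{t+1}-2v_t.$$
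We have $\frac12(s_t-z_t)=-\tilde v_t$. By \eqref{eq:subgrad}, the minimum defining $H(s_t)$ is therefore attained at $z_t$, and $\nabla H(s_t)=-\tilde v_t$.

Let $u_0$ be the projection of $x_0$ onto $X_\star$. Then $s_0-u_0=(x_0-u_0)-\gamma e_0-(2-p)v_0$. The inequality $(a+b+2c)^2\le4(a^2+b^2+2c^2)$ gives
\begin{equation}\label{eq:H0}
H(s_0)\le\tfrac14\|s_0-u_0\|^2\le\Psi_0+\gamma^2\|e_0\|^2.
\end{equation}

{\bf STEP 2 (One iteration).} By \eqref{eq:steps},
$$s_{t+1}-s_t=-\tfrac12\theta_td_t+pv_{t+1}-\gamma e_{t+1},\qquad
\E\left[-\tfrac12\theta_td_t+pv_{t+1}\mid\cG_t\right]=p\tilde v_t-p\left(1-\tfrac p2\right)d_t.$$
The vector $\tilde v_t$ is $\cF_{t+1}$-measurable and lies in $\cN$. Hence
\begin{align*}
\E\langle-\tilde v_t,s_{t+1}-s_t\rangle
&=\E\left[-p\|\tilde v_t\|^2+p\left(1-\tfrac p2\right)\langle\tilde v_t,d_t\rangle+\gamma\langle\tilde v_t,P\nabla D(x_{t+1})\rangle\right]\\
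&\le\E\left[-\tfrac p2\|\tilde v_t\|^2+p\|d_t\|^2+\tfrac{2\gamma^2L}pD(x_{t+1})\right].
\end{align*}
Here we applied $\langle a,b\rangle\le\frac14\|a\|^2+\|b\|^2$ twice, and then Assumption~\ref{ass:smooth}. Furthermore,
$$\tfrac14\E\|s_{t+1}-s_t\|^2\le\tfrac34\E\left[\tfrac p4\|d_t\|^2+p^2\|v_{t+1}\|^2+\gamma^2\|e_{t+1}\|^2\right].$$

{\bf STEP 3 (Summation).} Insert the last two bounds in \eqref{eq:moreau} and sum over $t<T$. The total coefficient of $\frac p4\|d_t\|^2$ is $\frac{19}4$. Using $H(s_T)\ge0$, \eqref{eq:H0} and \eqref{eq:budget},
$$\frac p2\Sum{\|\tilde v_t\|^2}\le\E\Psi_0+\sum_{t=0}^T\gamma^2\E\|e_t\|^2+\left(\frac{19}4+\frac{2\gamma L}p\right)\sum_{t=0}^T\E\cE_t\le\left(\frac{31}4+\frac{2\gamma L}p\right)\Delta.$$
Thus $\Sum{\|\tilde v_t\|^2}\le\bigl(\frac{31}{2p}+\frac{4\gamma L}{p^2}\bigr)\Delta$. By \eqref{eq:vv}, $\Sum{\|v_t\|^2}$ exceeds this by at most $\E\|v_0\|^2/p\le\Delta/(2p)$. Both sums are therefore at most $16\Lambda\Delta$.
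\end{proof}

\subsection{Lemmas for the anchors}

Let $\alpha\eqdef1/(12p\Lambda)$. Since $p\Lambda\ge1$, we have $\alpha\le\frac1{12}$. Define
$$x_t^\circ\eqdef\E[x_{t+1}\mid\cG_t]=\hat x_{t+1}+p\eta d_t,\qquad x_t^+\eqdef\hat x_{t+1}+\eta d_t.$$
Thus $x_t^+$ is the value of $x_{t+1}$ when $\theta_t=1$. With $k\eqdef\frac1\eta-p\in[0,2]$, \eqref{eq:steps} gives
\begin{equation}\label{eq:telescope}
\theta_t(z_t-x_t^\circ)=\theta_t(1-p\eta)d_t=k(v_{t+1}-v_t).
\end{equation}
We introduce three moving averages, which are used only in the analysis. Let $a_0=b_0$ be the projection of $x_0$ onto $X_\star$, let $m_0=v_0$, and set
$$a_{t+1}=a_t+\alpha\theta_t(z_t-a_t),\quad b_{t+1}=b_t+\alpha\theta_t(x_t^\circ-b_t),\quad m_{t+1}=m_t+\alpha\theta_t(v_t-m_t).$$
The vectors $a_t,b_t,m_t$ are $\cF_t$-measurable, and $r(a_t)<\infty$. We call $a_t$ the anchor.

\begin{lemma}[The anchors have small gap]\label{lem:anchor}
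$\gamma\,\Sum{F(a_t)-F_\star}\le3\Delta$.
\end{lemma}

\begin{proof}
{\bf STEP 1 (Each part at its own average).} By convexity,
$$\E R(a_{t+1})\le(1-\alpha p)\E R(a_t)+\alpha p\,\E R(z_t).$$
Since $R(a_0)=0$ and $R(a_T)\ge0$, summation gives $\Sum{R(a_t)}\le\Sum{R(z_t)}$. The same argument and Jensen's inequality give $\Sum{D(b_t)}\le\Sum{D(x_t^\circ)}\le\Sum{D(x_{t+1})}$. By \eqref{eq:budget},
\begin{equation}\label{eq:parts}
\gamma\,\Sum{2D(b_t)+R(a_t)}\le2\Delta.
\end{equation}

{\bf STEP 2 (The two averages are close).} We claim that
\begin{equation}\label{eq:ab}
a_t-b_t=\alpha k(v_t-m_t).
\end{equation}
This holds for $t=0$. If it holds for $t$, then by \eqref{eq:telescope},
$$a_{t+1}-b_{t+1}=(1-\alpha\theta_t)\alpha k(v_t-m_t)+\alpha k(v_{t+1}-v_t)=\alpha k(v_{t+1}-m_{t+1}).$$
In particular, $a_t-b_t\in\cN$.

When $\theta_t=1$, we have $\|m_{t+1}\|^2=(1-\alpha)\|m_t\|^2+\alpha\|v_t\|^2-\alpha(1-\alpha)\|v_t-m_t\|^2$. Therefore
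$$\E\|m_{t+1}\|^2\le\E\|m_t\|^2+\alpha p\,\E\left[\|v_t\|^2-(1-\alpha)\|v_t-m_t\|^2\right].$$
Summing, and using Lemma~\ref{lem:shift} and $1/(\alpha p)=12\Lambda$, we get
$$(1-\alpha)\Sum{\|v_t-m_t\|^2}\le\Sum{\|v_t\|^2}+12\Lambda\E\|v_0\|^2\le28\Lambda\Delta.$$
Since $\gamma L/p^2\le\Lambda$, we have $\gamma L\alpha^2k^2\le\frac{4\gamma L}{144p^2\Lambda^2}\le\frac1{36\Lambda}$. With \eqref{eq:ab}, this yields
\begin{equation}\label{eq:close}
\gamma L\,\Sum{\|a_t-b_t\|^2}\le\tfrac{12}{11}\cdot\tfrac{28}{36}\Delta\le\Delta.
\end{equation}

{\bf STEP 3 (Combining the parts).} By \eqref{eq:transfer}, $F(a_t)-F_\star\le2D(b_t)+R(a_t)+L\|a_t-b_t\|^2$. Now add \eqref{eq:parts} and \eqref{eq:close}.
\end{proof}

\begin{lemma}[The iterates stay near the anchors]\label{lem:track}
$\Sum{\|x_t^+-a_t\|^2}\le84\Lambda\Delta$.
\end{lemma}

\begin{proof}
If $\theta_t=0$, then $a_{t+1}=a_t$. If $\theta_t=1$, then
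$$x_{t+1}-a_{t+1}=(1-\alpha)(x_t^+-a_t)+\alpha(x_t^+-z_t),\qquad x_t^+-z_t=-(1-\eta)d_t.$$
By convexity of the squared norm, in both cases
$$\Phi_{t+1}(a_{t+1})\le\Phi_{t+1}(a_t)-\alpha\theta_t\|x_t^+-a_t\|^2+\alpha\theta_t(1-\eta)^2\|d_t\|^2.$$
Since $\alpha(1-\eta)\le\eta$, the expectation of the last term is at most $\E\cE_t$. Lemma~\ref{lem:step} with $u=a_t$ now gives
$$\E\Phi_{t+1}(a_{t+1})+\alpha p\,\E\|x_t^+-a_t\|^2\le\E\Phi_t(a_t)+2\gamma\E[F(a_t)-F_\star]+\gamma^2\cC.$$
Sum over $t<T$, and use $\Phi_0(a_0)=\Psi_0$ and Lemma~\ref{lem:anchor}. This gives $\alpha p\,\Sum{\|x_t^+-a_t\|^2}\le7\Delta$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
{\bf STEP 1 (Summability).} Assumption~\ref{ass:growth} and Lemma~\ref{lem:anchor} give $\Sum{\dist^2(a_t,X_\star)}\le6\Delta/(\gamma\mu)$. By the triangle inequality,
$$\dist(x_{t+1},X_\star)\le\|\eta d_t\|+\|x_t^+-a_t\|+\dist(a_t,X_\star).$$
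Lemmas~\ref{lem:shift} and \ref{lem:track} therefore give
$$\Sum{\dist^2(x_{t+1},X_\star)}\le3\left(6\Lambda+84\Lambda+\frac6{\gamma\mu}\right)\Delta.$$
The quantity $\E\|v_{t+1}\|^2$ is a convex combination of $\E\|v_t\|^2$ and $\E\|\tilde v_t\|^2$ with weights $1-p$ and $p$, so $\frac1\eta\Sum{\|v_{t+1}\|^2}\le32\Lambda\Delta$. By \eqref{eq:budget}, $\Sum{\gamma^2W\sigma_{t+1}}\le\Delta/(1-\beta)$. Altogether,
\begin{equation}\label{eq:summable}
\sum_{t=1}^T\E\Psi_t\le\left(\frac{18}{\gamma\mu}+302\Lambda+\frac1{1-\beta}\right)\Delta\le\frac{T_0}2\Delta.
\end{equation}

{\bf STEP 2 (Halving).} Take $T=T_0$. By \eqref{eq:monotone}, $\E\Psi_{T_0}\le\E\Psi_t+(T_0-t)\gamma^2\cC$ for $1\le t\le T_0$. Averaging over $t$ and using \eqref{eq:summable},
\begin{equation}\label{eq:halving}
\E\Psi_{T_0}\le\tfrac12\left(\E\Psi_0+(T_0+1)\gamma^2\cC\right)+\tfrac12(T_0-1)\gamma^2\cC=\tfrac12\E\Psi_0+T_0\gamma^2\cC.
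\end{equation}

{\bf STEP 3 (Iterating).} Write a general $T$ as $i+jT_0$ with $0\le i<T_0$. Apply \eqref{eq:monotone} to the first $i$ iterations, and \eqref{eq:halving} to each of the following $j$ blocks. This gives
$$\E\Psi_T\le2^{-j}\left(\Psi_0+T_0\gamma^2\cC\right)+\left(2-2^{1-j}\right)T_0\gamma^2\cC\le2^{-j}\Psi_0+2T_0\gamma^2\cC,$$
which is \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:opt}}

\begin{proof}
Let $\varepsilon_j\eqdef2^{-j}\varepsilon_0$. In phase $j$ we have $2\gamma\cA\le1$, $p\le1$ and
$$\Lambda=\frac{K_j}{\sqrt\kappa}+\frac L\mu\cdot\frac{K_j}\kappa\le2K_j.$$
Hence $T_0\le1250K_j$, and the phase lasts at least $2T_0$ iterations.

The ratio $\gamma/p=1/(\mu\sqrt\kappa)$ is the same in all phases, and $\gamma$ never increases. So a change of phase does not increase $\Psi$, and $\Psi\le\varepsilon_0$ at the start. By induction and Theorem~\ref{thm:main}, at the end of phase $j$,
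$$\E\Psi\le\frac{\varepsilon_{j-1}}4+\frac{2500\,\cC}{\mu^2K_j}\le\varepsilon_j.$$
Phase $j$ uses $\cO(K_0+\cC/(\mu^2\varepsilon_j))$ iterations and, in expectation, at most $2501\sqrt\kappa$ prox calls. Summing over $j\le\lceil\log_2(\varepsilon_0/\varepsilon)\rceil$ completes the proof.
\end{proof}

\section{Analysis Without Growth: Proof of Theorem~\ref{thm:convex}}

\begin{proof}
Let $U_j$ be the expectation of $\Psi$ at the start of stage $j$, computed with the probability $p_j=\gamma L2^{-j}$ of that stage. Then $U_0\le U$.

{\bf STEP 1 (The first $J$ stages).} In stage $j<J$ we have $\Lambda=\Lambda_j\le2\cdot4^j/(\gamma L)$. Apply \eqref{eq:budget} and Lemma~\ref{lem:shift} with $T=\ell_j$ to the run continued with probability $p_j$, and let $\Delta_j\eqdef U_j+(\ell_j+1)\gamma^2\cC$. At the independent uniform time at which the stage ends, we get
$$\E\Psi\le\Delta_j,\qquad\E\|v\|^2\le16\Lambda_j\Delta_j/\ell_j.$$
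Halving $p$ multiplies the term $2\|v\|^2$ of $\Psi$ by four. Therefore
$$U_{j+1}\le\left(1+\frac{96\Lambda_j}{\ell_j}\right)\Delta_j\le\left(1+\frac13\left(\frac34\right)^{J-j}\right)\left(U_j+(\ell_j+1)\gamma^2\cC\right).$$
The product of the leading factors over $j<J$ is at most $\exp(1)$. Also $\sum_{j<J}(\ell_j+1)=\cO(N^2/(\gamma L))$. Hence
\begin{equation}\label{eq:UJ}
U_J=\cO\left(U+N^2\gamma\cC/L\right).
\end{equation}
The expected number of prox calls in these stages is at most $\sum_{j<J}p_j\ell_j=\cO\bigl(N\sum_{j<J}(2/3)^{J-j}\bigr)=\cO(N)$.

{\bf STEP 2 (The last stage).} Count iterations from the start of stage $J$, where $p=\gamma L/N$. The length $\ell$ of this stage is a stopping time for $(\cF_t)$, with $\E\ell=N/p=N^2/(\gamma L)$. For the analysis, let the run continue past $\ell$. Put $\Delta_J\eqdef U_J+(\E\ell+1)\gamma^2\cC$.

Apply Lemma~\ref{lem:step} with $u$ the projection of $x_0$ onto $X_\star$. Sum it up to the bounded stopping times $\min\{\ell,T\}$ and $\min\{\ell+1,T\}$, and let $T\to\infty$. Fatou's lemma gives
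$$2\E\|v_\ell\|^2\le\Delta_J,\qquad\E\sum_{t=0}^\ell\cE_t\le\Delta_J.$$
We have $\bar z=\frac1N\sum_{t<\ell}\theta_tz_t$. Let $\bar b\eqdef\frac1N\sum_{t<\ell}\theta_tx_t^\circ$. The event $\{t<\ell\}$ belongs to $\cF_t$, and $\theta_t$ is independent of $\cG_t$. So Jensen's inequality gives
$$\E\left[2D(\bar b)+R(\bar z)\right]\le\frac pN\,\E\sum_{t<\ell}\left(2D(x_{t+1})+R(z_t)\right)\le\frac{2p\Delta_J}{\gamma N}=\frac{2L\Delta_J}{N^2}.$$
By \eqref{eq:telescope}, $\bar z-\bar b=\frac kN(v_\ell-v_0)\in\cN$. Thus $\E\|\bar z-\bar b\|^2\le8\Delta_J/N^2$. From \eqref{eq:transfer} and \eqref{eq:UJ},
$$\E F(\bar z)-F_\star\le\frac{10L\Delta_J}{N^2}=\cO\left(\frac{LU}{N^2}+\gamma\cC\right).$$
For the final claim, take $N$ of order $\sqrt{LU/\varepsilon}$ and $1/\gamma$ of order $\max\{\cA,L,\cC/\varepsilon\}$.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:undamped}}

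\begin{proof}
Write $x=(s,u)\in\R^2$. Let $f(x)=\frac\mu2s^2$, and let $r$ be the indicator function of $\{u=0\}$. Let $g_t=(A\xi_ts_t,0)$ with independent $\xi_t\sim\mathrm{Bernoulli}(\mu/A)$. This estimator is unbiased, and $\E[\|g_t\|^2\mid\cF_t]=A\mu s_t^2=2AD(x_t)$. So all the assumptions hold with the stated constants, and $X_\star=\{0\}$. Start from $x_0=(1,1)$ and $h_0=0$.

The first coordinate of $h_t$ remains zero, and $s_{t+1}=(1-\gamma A\xi_t)s_t$. Hence
$$\E s_{t+1}^2=(1-2\gamma\mu+\gamma^2A\mu)\,\E s_t^2\ge\left(1-\frac\mu A\right)\E s_t^2.$$
This shows that the limit superior is at least $1-\mu/A$.

It remains to prove the bound $1-p^2$, for which we may assume $p<1$. Let $\nu_t$ be the second coordinate of $v_t$, and let $\hat u_t=u_t+p\nu_t$. The pair $(u_{t+1},\nu_{t+1})$ equals $(0,\nu_t-\hat u_t)$ with probability $p$, and $(\hat u_t,\nu_t)$ otherwise. Thus
$$\E\left[u_{t+1}^2+\nu_{t+1}^2\right]=\E\left[\hat u_t^2-2p\hat u_t\nu_t+\nu_t^2\right]=\E\left[u_t^2+(1-p^2)\nu_t^2\right],$$
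and so $\E[u_t^2+\nu_t^2]\ge(1-p^2)^t$. Moreover, $p^2\nu_t^2\le2\hat u_t^2+2u_t^2$ and $\E u_{t+1}^2=(1-p)\E\hat u_t^2$. Combining these facts,
$$p^2(1-p^2)^t\le3\E u_t^2+\frac2{1-p}\E u_{t+1}^2.$$
It follows that $\limsup_t(\E u_t^2)^{1/t}\ge1-p^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
(i) Let $x_\star$ be uniform on $\{-1,1\}$, and let $g_t=A\xi_t(x_t-x_\star)$ with independent $\xi_t\sim\mathrm{Bernoulli}(\mu/A)$. Assumption~\ref{ass:est} holds as in the previous proof. With probability $(1-\mu/A)^T$, all the $\xi_t$ vanish. Conditionally on this event the output is independent of $x_\star$, so its mean squared error is at least $1$.

(ii) Let $x_\star,\xi_0,\xi_1,\dots$ be independent standard Gaussians. Put
$$\sigma_t=\mu^2\tilde B^t,\qquad g_t=\mu(x_t-x_\star)+\sqrt{\sigma_t+C}\,\xi_t.$$
For each value of $x_\star$, Assumption~\ref{ass:est} holds with the stated constants. Whatever the query point, $g_t$ is equivalent to an observation of $x_\star$ with independent Gaussian noise of variance $(\sigma_t+C)/\mu^2$. The mean squared error is at least the posterior variance, which is
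$$\left(1+\sum_{t<T}\frac{\mu^2}{\sigma_t+C}\right)^{-1}.$$
If $C>0$, dropping $\sigma_t$ gives the lower bound $C/(C+\mu^2T)$; for $C=0$ that bound is trivial. Dropping $C$ and using $1+\sum_{t<T}\tilde B^{-t}\le\sum_{t\le T}\tilde B^{-t}\le\tilde B^{-T}/(1-\tilde B)$ gives the other bound.
\end{proof}

\section{Analysis of the HUB Estimator: Proof of Theorem~\ref{thm:hub}}

\begin{proof}
Let $u_\star$ minimize $\phi$, let $x_\star=(u_\star,\dots,u_\star)$, and put $D_i\eqdef D_{\phi_i}(x^i,u_\star)$. Then $D(x)=\frac1M\sum_iD_i$. The weights satisfy
$$\frac1M\sum_{i=1}^Mw_i=1,\qquad\frac{L_i}{w_i}\le2\bar L,\qquad\frac{\hat L_i}{w_i}\le2\hat L.$$

{\bf STEP 1 (The objective).} On the consensus subspace, $\|(u,\dots,u)\|=|u|$. So Assumption~\ref{ass:growth} holds with the growth constant $\mu$ of $\phi$. In the weighted inner product, $\nabla f(x)=(\nabla\phi_i(x^i)/w_i)_{i=1}^M$. Hence
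$$\|\nabla f(x)-h_\star\|^2=\frac1M\sum_{i=1}^M\frac{|\nabla\phi_i(x^i)-\nabla\phi_i(u_\star)|^2}{w_i}\le\frac1M\sum_{i=1}^M\frac{2L_iD_i}{w_i}\le4\bar LD(x).$$
Thus Assumption~\ref{ass:smooth} holds with $\cN=\R^d$ and $L=2\bar L$.

{\bf STEP 2 (The estimator).} We condition on $\cF_t$ and omit the index $t$. Let
$$\delta_{ij}\eqdef\nabla\phi_{ij}(x^i)-\nabla\phi_{ij}(y^i),\qquad\sigma^i\eqdef\frac1m\sum_{j=1}^m|\nabla\phi_{ij}(y^i)-\nabla\phi_{ij}(u_\star)|^2,\qquad\sigma\eqdef\frac1M\sum_{i=1}^M\frac{\sigma^i}{w_i}.$$
Convexity and smoothness give $\frac1m\sum_j|\nabla\phi_{ij}(x^i)-\nabla\phi_{ij}(u_\star)|^2\le2\hat L_iD_i$. Therefore $\frac1m\sum_j|\delta_{ij}|^2\le4\hat L_iD_i+2\sigma^i$.

The estimator \eqref{eq:hub} is unbiased. Compression contributes at most $\frac\omega\tau\cdot\frac1m\sum_j|\delta_{ij}|^2$ to its variance, and sampling without replacement contributes at most $\frac1\tau\cdot\frac1m\sum_j|\delta_{ij}|^2$. Consequently,
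\begin{align*}
\E|g^i-\nabla\phi_i(u_\star)|^2&\le2L_iD_i+\frac{1+\omega}\tau\left(4\hat L_iD_i+2\sigma^i\right),\\
\E\sigma^i_{t+1}&\le2q\hat L_iD_i+(1-q)\sigma^i.
\end{align*}
Divide by $w_i$ and average over $i$. This shows that Assumption~\ref{ass:est} holds with $C=\tilde C=0$ and
$$A=2\bar L+\frac{4(1+\omega)\hat L}\tau,\qquad B=\frac{2(1+\omega)}\tau,\qquad\tilde A=2q\hat L,\qquad\tilde B=1-q.$$

{\bf STEP 3 (Conclusion).} The choice $W=2B/q$ gives $\beta=1-\frac q2$, $\cA=2\bar L+12(1+\omega)\hat L/\tau$ and $\cC=0$. Corollary~\ref{cor:opt} now yields the stated complexities for $\E\dist^2(x_T,X_\star)\le\varepsilon$. Finally, $(\bar x_T,\dots,\bar x_T)$ is the orthogonal projection of $x_T$ onto the consensus subspace, which contains $X_\star$. Hence $\dist(\bar x_T,\arg\min\phi)\le\dist(x_T,X_\star)$.
\end{proof}

\end{document}
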